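# Intransitivity and Memory

Claude

*Autonomous unpublished manuscript*

## Coevolutionary Dynamics of Numbers Games with an Archive

### ABSTRACT

Funes and Pujals showed that, on a planar pie game, the center of mass of the winning mutations decides whether the coevolutionary hill-climber progresses or suffers the Red Queen effect. We keep their uniform mutations in the unit ball, and require each mutant to beat a whole archive of recent generations. For every archive size $N$ and every pie game, in any dimension, we prove that the run has a velocity $v_N$ and that the Red Queen effect occurs exactly when $v_N$ is not a winning direction. In one planar game the center of mass is zero, yet an archive of two makes progress.

Large archives can trap the search. Consider intransitive planar games satisfying an angle condition, which holds whenever there are three winning sectors or all sectors are equal. For these games $|v_N|=O(1/N)$, every archive whose size tends to infinity gives speed zero, and an archive that never forgets keeps the run bounded almost surely. With three equal winning sectors, every deterministic first-in, first-out archive gives a run that is almost surely either bounded or subject to the Red Queen effect.

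**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Heuristic methods; G.3 [Probability and Statistics]: Stochastic processes

**General Terms:** Algorithms, Theory

**Keywords:** Coevolution, intransitivity, archives, hall of fame, self-interacting random walks.

## 1. INTRODUCTION

In an intransitive game, a child that beats its parent may lose to its grandparent. The usual remedy is memory. Rosin and Belew [13] tested new individuals against a *hall of fame* of past champions. Stanley and Miikkulainen [15] count a champion as an advance only if it beats all previous advances. Ficici and Pollack [7] tested both mechanisms on the Intransitive Numbers Game (ING) of Watson and Pollack [16], and de Jong [5] noted that strict acceptance rules can stall. Further experiments are reviewed in [14]. Rigorous runtime analyses such as [9, 11] concern other, discrete games.

The closest work to ours is that of Funes and Pujals [8], who introduced *pie games* as a generalization of ING. Their main result (theorem 7 there) describes the hill-climber without memory in the plane. Its velocity is the center of mass of the winning mutations, and it escapes the Red Queen effect exactly when that vector is a winning direction. For finite archives they consider only games whose center of mass is zero, and state that the run remains a random walk (theorem 9 there).

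Here we extend their classification to every archive size and every dimension (theorem 2). We find that their statement about archives holds for rotationally symmetric games but not in general (proposition 5). We then let the archive grow. For intransitive planar games satisfying an angle condition, ING included, the run advances on average at most a constant distance each time the *entire* archive is replaced (theorem 6). Finally, in the game with three equal winning sectors, no deterministic first-in, first-out schedule gives a run that is both unbounded and free of the Red Queen effect (theorem 10).

A related process is the walk that avoids the convex hull of the origin and its recent positions, studied by Comets, Menshikov and Wade [4]. Like them, we use a renewal construction. Their walk can always reach at least half of the unit ball, whereas our acceptance probability has no positive lower bound. The standard limit theorems and zero–one laws used below can be found in [6].

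## 2. PIE GAMES AND ARCHIVES

### 2.1 Pie Games

*Definition 1.* Cut $\mathbb R^d$, $d\ge2$, into open convex *chambers* by finitely many hyperplanes through the origin. Mark each chamber positive or negative, giving opposite marks to opposite chambers. The *positive region* $C^+$ is the interior of the union of the closed positive chambers, and $C^-=-C^+$. In the resulting *pie game*, $x$ *beats* $y$ when $x-y\in C^+$.

For almost every pair of points, exactly one beats the other. A *chain* is a list in which every point beats all the earlier ones.

For $d=2$ these are the symmetric pie games of [8]. The components of $C^+$ are an odd number of sectors $C_1,\dots,C_k$, alternating with negative sectors. The game is intransitive when $k\ge3$. We call it a *three-sector game* if $k=3$, and *regular* if all sectors have the same angle. ING is a three-sector game with angles $90^\circ,45^\circ,45^\circ$. By the *balanced game* we mean the regular three-sector game.

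Every three-sector game has linear coordinates $h_1,h_2,h_3$ with
$$h_1+h_2+h_3=0,\qquad C_i=\{h_j>0\text{ for both }j\ne i\}.\tag{1}$$

### 2.2 Archives

Let $B$ be the open unit ball.

*Definition 2.* A *schedule* is a deterministic nondecreasing sequence of integers with $0\le a(n)\le n$. The *archive* at time $n$ is $y_{a(n)},\dots,y_n$. The hill-climber with this schedule proceeds as follows.

1. Start at $y_0=0$.
2. At time $n$, draw independent uniform mutants from $y_n+B$ until one beats the whole archive. Call it $y_{n+1}$.

The schedule $a(n)=\max(0,n-N+1)$ gives an archive of *fixed size* $N$, the algorithm $C_<(N+1)$ of [8]. The schedule $a\equiv0$ gives a *strict hall of fame*.

Given the history $\mathcal F_n$, the point $y_{n+1}$ is uniform on
$$R_n=(y_n+B)\cap\bigcap_{j=a(n)}^n(y_j+C^+).$$
This open set contains all points of $y_n+C^+$ close enough to $y_n$. Hence the acceptance probability $r_n=\operatorname{vol}R_n/\operatorname{vol}B$ is positive.

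REMARK 1. *At any admissible continuation of the run, the conditional joint density of the next $m$ points is at least $(\operatorname{vol}B)^{-m}$.*

## 3. PROGRESS OR RED QUEEN?

*Definition 3.* A run has the **Red Queen property** (RQ) [8] if every $y_j$ beats infinitely many later generations. It **makes progress** if every $y_j$ is beaten by all but finitely many later generations.

THEOREM 2. *For every pie game in $\mathbb R^d$ and every fixed archive size $N$, there is a deterministic vector $v_N$ such that, almost surely:*

1. *$y_n/n\to v_N$.*
2. *The run makes progress if $v_N\in C^+$, and is RQ otherwise.*
3. *If $d=2$ and $v_N=0$, the run visits every nonempty open set infinitely often.*

*The same holds, with the same $v_N$, if the initial archive is any chain of at most $N$ points.*

Funes and Pujals observed that an archive crowded into a small ball loses its hold on the direction of motion. The main task is to show that this crowding happens from every state, however small $r_n$ is. We begin with the usual count of scores in a tournament.

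LEMMA 3. *Let $S$ have finite positive volume, and put $w(y)=\operatorname{vol}(S\cap(y+C^+))$. The mean of $w$ over $S$ is $\frac12\operatorname{vol}S$, and $\operatorname{vol}\{y\in S:w(y)\le u\}\le2u$ for $u\ge0$.*

*Proof.* For measurable $S'\subseteq S$, the pairs in $S'\times S'$ whose second point beats the first have measure $\frac12(\operatorname{vol}S')^2$. Taking $S'=S$ gives the mean. For $S'=\{y\in S:w(y)\le u\}$, that measure is at most $u\operatorname{vol}S'$. ∎

Fix a closed ball $B_0\subset C^+\cap B$ and $\varepsilon\in(0,1)$ with $B_0+\varepsilon B\subset C^+$. Call a time *tight* if the archive has diameter less than $\varepsilon$. At a tight time $y_n+B_0\subseteq R_n$, so $r_n$ is bounded below.

LEMMA 4. *There are $\theta,\eta>0$, depending on the game and on $N$, such that for all $n$ and $l$,*
$$P(\text{none of }n+N,n+2N,\dots,n+lN\text{ is tight}\mid\mathcal F_n)\le(1-\eta)^l\,r_n^{-\theta}.$$

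*Proof.* Partition $B$ into $M$ pieces of diameter less than $\varepsilon$, and partition $R_n$ accordingly. If $y_{n+1}$ falls in the piece $S$ of $R_n$, then $R_{n+1}\supseteq S\cap(y_{n+1}+C^+)$. Lemma 3 therefore gives
$$P(r_{n+1}\le t\,r_n\mid\mathcal F_n)\le2Mt.\tag{2}$$

From now on we condition on $\mathcal F_n$. Put $V_j=-\log r_j$ and
$$D=\sum_{j=n}^{n+N-1}(V_{j+1}-V_j)^+,\qquad J=\max_{0\le j\le N}(V_n-V_{n+j}).$$
Then $V_{n+N}-V_n\le D-J$. Applying (2) at each step gives $Ee^{D/2}\le\Lambda:=(1+2M)^N$, so $ED\le2\log\Lambda$. Define
$$b=1+2\log\Lambda,\quad c=\frac{4^{-N}}{2M},\quad q_0=1,\quad q_{j+1}=\frac c2\,q_j\,e^{-2b/q_j},\quad L=\frac{2b}{q_N}.$$

*Case 1: $E\min(J,L)\le b$.* Let $S_0$ be a piece of $R_n$ of largest volume, and let $S_j=S_{j-1}\cap(y_{n+j}+C^+)$. Let $G_j$ be the event that $y_{n+i}\in S_{i-1}$ and $\operatorname{vol}S_i>\frac14\operatorname{vol}S_{i-1}$ for all $1\le i\le j$.

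On $G_j$ we have $S_j\subseteq R_{n+j}$ and $\operatorname{vol}S_j\ge2c\operatorname{vol}R_n$. By lemma 3, at least half of $S_j$ consists of choices of $y_{n+j+1}$ that produce $G_{j+1}$. So on $G_j\cap\{V_n-V_{n+j}\le u\}$ we have $P(G_{j+1}\mid\mathcal F_{n+j})\ge ce^{-u}$. For $0<u\le L$, Markov's inequality gives $P(J>u)\le b/u$, and hence
$$P(G_{j+1})\ge ce^{-u}\bigl(P(G_j)-b/u\bigr).$$
Taking $u=2b/q_j$ shows by induction that $P(G_j)\ge q_j$ for $j\le N$.

On $G_N$ the time $n+N$ is tight. Thus, for $0<\theta\le\frac12$,
$$E\bigl[e^{\theta(V_{n+N}-V_n)};\ n+N\text{ not tight}\bigr]\le Ee^{\theta D}-P(G_N)\le\Lambda^{2\theta}-q_N.$$

*Case 2: $E\min(J,L)>b$.* The variable $W=D-\min(J,L)$ satisfies $V_{n+N}-V_n\le W$, $EW\le-1$ and $Ee^{|W|/2}\le\Lambda e^{L/2}$. Taylor's formula gives $Ee^{\theta W}\le1-\theta+O(\theta^2)$, uniformly in the history.

For small enough $\theta$ and $\eta$, both cases give
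$$E\bigl[r_{n+N}^{-\theta};\ n+N\text{ not tight}\bigr]\le(1-\eta)\,r_n^{-\theta}.$$
Iterate this inequality and use $r_j^{-\theta}\ge1$. ∎

*Proof of theorem 2.* Let $B_1$ be the ball concentric with $B_0$ of half its radius. Let $B_2$ be a ball inside a positive chamber, so close to the origin that adding up to $N$ of its vectors to a point of $B_1$ gives a point of $B_0$. Let $\nu$ be the law of $N$ independent steps, the first uniform on $B_1$ and the others uniform on $B_2$.

From a tight time $n$, all such steps are admissible. The new points lie in $y_n+B_0$, and they form a chain because a chamber is a convex cone. By remark 1, the conditional law of the next $N$ steps is at least $p\nu$, for a fixed $p\in(0,\frac12]$.

We now use the splitting device of Athreya and Ney [1] and Nummelin [12]. At each tight multiple of $N$, toss a coin with success probability $p$. On success, draw the next $N$ steps from $\nu$. Otherwise draw them from the normalized remainder of their law. Let $T_1<T_2<\dots$ be the times of success. By lemma 4 they are finite, and $T_{l+1}-T_l$ has an exponential tail.

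At time $T_l+N$ the archive consists of the $N$ points just drawn. Hence the pairs
$$(T_{l+1}-T_l,\ y_{T_{l+1}}-y_{T_l})$$
are identically distributed, each independent of the history up to $T_l$. Write $(T,Y)$ for such a pair. The shape of the new archive does not depend on the first step drawn from $\nu$. So $Y=\xi+Y'$, where $\xi$ is uniform on $B_1$ and independent of $(T,Y')$.

Put $v_N=EY/ET$, which does not depend on the initial archive. Since steps are shorter than 1, the strong law of large numbers gives part 1.

If $v_N$ lies in the open cone $C^+$, part 1 implies progress. Otherwise $v_N$ lies in the closure of a negative chamber $\Gamma$, so $\Gamma+tv_N\subseteq\Gamma$ for $t\ge0$. The sequence $y_{T_l}-T_lv_N$ is a random walk with centered steps. Their covariance is finite, and it is nonsingular because of $\xi$.

Fix $j$ and condition on the history up to $T_{j+1}\ge j$. By the central limit theorem, the probability that
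$$y_{T_l}-T_lv_N-y_j\in\Gamma$$
has a positive limit as $l\to\infty$. So with positive probability this happens infinitely often, and the Hewitt–Savage zero–one law makes that probability 1. Each time it happens, $y_j$ beats $y_{T_l}$. This proves part 2.

For part 3 we use the theorem of Chung and Fuchs [3]. A planar random walk with centered steps of finite variance is recurrent, and the points it approaches infinitely often form a closed group containing the support of a step. The support of $Y$ contains a ball, so this group is the whole plane. ∎

### 3.1 Comments

For $N=1$ the steps are independent and $v_1$ is the center of mass of $C^+\cap B$. The case $N=1$, $d=2$ is theorem 7 of [8].

If a planar game is preserved by a nontrivial rotation, so is $v_N$. Then $v_N=0$ for every $N$, and the run is recurrent and RQ. Theorem 9 of [8] asserts that $v_1=0$ always implies $v_N=0$, but its proof takes all positive sectors to be equally likely. In general the assertion fails.

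PROPOSITION 5. *There is a planar pie game with $v_1=0$ and $v_2\in C^+$.*

*Proof.* Let $X,X'$ be independent and uniform on $B$, and condition on $X,X',X+X'\in C^+$. The law of $X'$ given $X$ is then the transition rule between successive steps for $N=2$. By symmetry $X$ and $X'$ have the same conditional law, which is therefore stationary. Starting the run from it gives
$$v_2=E[X\mid X,X',X+X'\in C^+].$$

Let $f=\pm1$ on $C^\pm$. Then $v_2$ is a positive multiple of
$$E\bigl[X(1+f(X))(1+f(X'))(1+f(X+X'))\bigr].$$
Terms with an even number of factors $f$ vanish, because $f$ is odd. Also $E[Xf(X')]=0$. By rotation invariance, $E[Xf(X)]$ and $E[Xf(X+X')]=\frac12E[(X+X')f(X+X')]$ are multiples of $v_1$. So when $v_1=0$, the vector $v_2$ is a positive multiple of
$$\tau(f)=E\bigl[Xf(X)f(X')f(X+X')\bigr].$$

We first evaluate $\tau$ at a function that may also take the value 0. Let $e_0=(1,0)$ and $e_\pm=(-1,\pm1)/\sqrt2$. Take sectors of small half-angle $\delta$ about $e_\pm$, and a sector of half-angle $\delta_0$ about $e_0$, where $\sin\delta_0=\sqrt2\sin\delta$. Let $\varphi$ equal 1 on these sectors, $-1$ on their opposites, and 0 elsewhere. Since $e_++e_-=-\sqrt2e_0$, we have $E[X\varphi(X)]=0$.

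Let $\delta\to0$. The event that $X$ and $X'$ lie in two different double sectors has probability $O(\delta^2)$. Given it, the direction of $X+X'$ has a limiting law without atoms, so $\varphi(X+X')\ne0$ with probability $o(1)$. This event contributes $o(\delta^2)$ to $\tau(\varphi)$.

Next condition on both points lying in the double sector about $e\in\{e_0,e_+,e_-\}$. Their signed lengths $s,t$ have density $|s|$ on $(-1,1)$. Their angles with the axis, divided by the half-angle, are uniform variables $u,u'$ on $(-1,1)$. All four are independent. In the limit, the sum lies in the same double sector on the event $I=\{|su+tu'|<|s+t|\}$. Symmetrizing in $X$ and $X'$, the conditional expectation tends to $ce$, where
$$c=\tfrac12E\bigl[|s+t|\operatorname{sgn}(st)\mathbf 1_I\bigr]\ge\tfrac12E\bigl[|s+t|\operatorname{sgn}(st)\bigr]>0.$$
The first inequality holds because $st>0$ implies $I$. Adding the three contributions,
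$$\tau(\varphi)=\frac{4c}{\pi^2}(2-\sqrt2)\,\delta^2e_0+o(\delta^2).$$
By mirror symmetry $\tau(\varphi)$ is parallel to $e_0$. Fix $\delta$ so that it is a positive multiple of $e_0$.

It remains to fill the gaps where $\varphi=0$. The Hobby–Rice theorem [10] gives, for any three integrable functions on an interval, a $\pm1$-valued function with at most three sign changes that is orthogonal to all three. Divide the gaps in a half circle into arcs shorter than $1/m$. Apply the theorem to $1,\cos,\sin$ on each arc, and extend oddly.

This gives pie games $f_m$ that have $v_1=0$ and agree with $\varphi$ wherever $\varphi\ne0$. Since $f_m$ has mean zero on each arc, $f_m\to\varphi$ weak-\* in $L^\infty$ of the circle. The threefold tensor products then converge weak-\* too. The directions of $X$, $X'$ and $X+X'$ have a joint density, so $\tau(f_m)\to\tau(\varphi)$. For large $m$, the vector $\tau(f_m)$ lies in the positive sector about $e_0$. ∎

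## 4. LARGER ARCHIVES

Since an archive of two can help, one might expect a large archive to help more. From now on the game is planar and intransitive.

*Definition 4.* The game has *wide gaps* if every positive sector, of angle $\alpha$ and with neighboring negative sectors of angles $\beta$ and $\beta'$, satisfies
$$4\sin\beta\sin\beta'>\sin(\alpha+\beta)\sin(\alpha+\beta').\tag{3}$$

Every three-sector game has wide gaps, because $\alpha+\beta+\beta'=\pi$. So does every regular game, where (3) reads $\cos^2\alpha<1$. The condition survives small changes of the angles.

*Definition 5.* The *turnover times* of a schedule are $s_0=0$ and $s_{l+1}=\min\{n:a(n)>s_l\}$, with $\min\emptyset=\infty$. Let $\sigma(n)$ be the number of turnover times before $n$.

THEOREM 6. *For every intransitive planar pie game with wide gaps there is a constant $C$ such that, for each schedule, the following hold almost surely.*

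1. *If $a$ is bounded, as for the strict hall of fame, then the run is bounded.*
2. *If $a$ is unbounded, then $\limsup|y_n|/\sigma(n)\le C$.*
3. *If the game has three sectors and the archive has fixed size $N$, then $\limsup|y_n|/M_n\le C\,2^{-N}$, where $M_n$ is the number of mutants drawn up to generation $n$.*

*In particular $|v_N|\le C/N$, and $y_n/n\to0$ almost surely whenever the archive size tends to infinity.*

The proof rests on one kind of step.

*Definition 6.* A time $u\ge1$ is *free* if the differences $y_u-y_j$, for $a(u-1)\le j<u$, all lie in a single sector $C_i$.

After such a time, every point of $y_u+C_i$ beats all of $y_{a(u-1)},\dots,y_u$. We show that each free time risks a trap, and that the run cannot get far in one turnover without free times.

### 4.1 Traps

*Definition 7.* Let $u$ be free with sector $C_i$. The points $y_{u+1},\dots,y_{u+m}$ form a *trap* if there is a set $K\subset y_u+C_i$ of diameter less than 1, containing $y_{u+m}$, with the following property. Every $x$ within distance 1 of $K$ that beats all $m$ points lies in $K$, and its $m$ differences from them do not all lie in one sector.

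By induction, for as long as $n\ge u+m$ and $a(n)\le u+1$, a trap forces
$$y_n\in K,\qquad R_n=K\cap\bigcap_{u<j\le n}(y_j+C^+),\qquad n+1\text{ is not free}.\tag{4}$$

LEMMA 7. *For every intransitive planar pie game there are $m$ and $p>0$ such that, at every free time, the next $m$ points form a trap with conditional probability at least $p$.*

*Proof.* The run will walk along an edge of $y_u+C_i$ in short steps, leave one hole, and return to that hole.

Choose linear coordinates $(g,h)$ in which the ray $\{g>0,h=0\}$ bounds $C_i$, and $C_i\subset\{h>0\}$. This half-plane contains a negative sector, since $k\ge3$. We can therefore arrange that
$$h>0\text{ and }|g|\le h\quad\Longrightarrow\quad(g,h)\in C^-.\tag{5}$$
Scale both coordinates by a common factor so that $|(g,h)|\le|g|+|h|$.

There is $\gamma\in(0,1)$ such that the wedge $0<h<\gamma g$ lies in $C_i$ and the wedge $0<h<-\gamma g$ lies in another positive sector. By antisymmetry,
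$$\text{if }|h|<\gamma|g|,\text{ then }(g,h)\in C^+\iff h>0.\tag{6}$$
Let $\Lambda\ge1$ bound $|g|$ and $|h|$ on $2B$. Put $w=1/10$ and $\delta=\gamma w/8$, and choose $L$ with $\gamma(L-\Lambda)>\Lambda+1$.

Choose distinct numbers $g_0,\dots,g_{m-1}$ as follows. Go from $g_0=-L$ to $-w$, jump to $w$, go on to $L$, and return through unused values in $(w,L)$ to a point of $(w,2w)$. All steps except the jump have length at most $\delta$. By inserting values, we may use the same $m$ for every sector.

Take $\eta>0$ so small that $m\eta<\delta$ and $m\eta<\gamma|g_j-g_l|$ for all $j\ne l$. Set
$$q_j=(g_j,j\eta)\ \ (j<m),\qquad q_m=(0,4\delta),\qquad K=\{|g|<2w,\ 0<h<2w\},$$
and translate so that $y_u=q_0$. By (6), $q_0,\dots,q_m$ is a chain, and its steps are shorter than 1. The points $q_1,\dots,q_m$ and the set $K$ lie in $q_0+C_i$, so this continuation is admissible. The set $K$ contains $q_m$ and has diameter at most $6w$.

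Let $x=(g,h)$ lie within distance 1 of $K$ and beat $q_1,\dots,q_m$. Then $|g|,|h|\le\Lambda$. Let $q^*$ be the point with abscissa $L$. By (6), $x$ is higher than $q^*$, so $h>0$.

Suppose $|g|\ge2w$. Some $q_j$ with $1\le j<m$ has $|g-g_j|\le\delta$, so (5) gives $h<j\eta+\delta<2\delta$. Then $x$ loses to $q_m$ by (6), a contradiction. Hence $|g|<2w$. One of the abscissas $\pm w$ is within $w$ of $g$, so (5) gives $h<w+\delta<2w$. Thus $x\in K$. Moreover $x-q_1$ and $x-q^*$ lie in the two different wedges.

These arguments have slack, so they remain valid, with the same $K$, when $q_1,\dots,q_m$ are moved slightly. Remark 1 completes the proof. ∎

### 4.2 Zigzags

A *zigzag of length $J$* for $C_i$ is a chain $x_0,\dots,x_J$ in which, for $j<l$, we have $x_l-x_j\in C_i$ exactly when $l\ge j+2$. These are induced paths in a permutation graph, whose alternating shape is well known (see [2]). Condition (3) limits their length.

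LEMMA 8. *In a game with wide gaps, the lengths of zigzags are bounded by some $J_0$.*

*Proof.* Write $C_i=\{h>0,h'>0\}$, where $h$ and $h'$ are signed distances to its boundary lines. A vector of $C^+\setminus C_i$ has one negative and one positive coordinate. If $h$ is the negative one, the vector lies at an angle $\psi\in(\beta,\pi-\alpha)$ beyond the corresponding edge. Then
$$\frac{-h}{h'}=\frac{\sin\psi}{\sin(\alpha+\psi)}>\frac{\sin\beta}{\sin(\alpha+\beta)}.$$
The other side gives the same bound with $\beta'$. Rescale $h$ so that both bounds equal their geometric mean $\kappa$. By (3), $\kappa>\frac12$.

Let the coordinates of $x_j-x_{j-1}$ be $-b_j<0$ and $c_j>0$, so that $b_j>\kappa c_j$. Put $b_0=b_{J+1}=0$. Sums of two or three consecutive steps lie in $C_i$. Hence the negative coordinate alternates from step to step, and $c_j>b_{j-1}+b_{j+1}$. Therefore
$$b_j>\kappa(b_{j-1}+b_{j+1}),\qquad1\le j\le J.$$
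Multiplying by $\sin\frac{\pi j}{J+1}$ and summing gives $1>2\kappa\cos\frac{\pi}{J+1}$, which bounds $J$. ∎

LEMMA 9. *In a game with wide gaps there is a constant $L$ with this property. If $a(t-1)\le s<t$, then $y_t$ is within distance $L$ of one of $y_0,\dots,y_s$, or of some $y_u$ with $u\in(s,t]$ free.*

*Proof.* The closures of distinct positive sectors meet only at 0. So there is $\rho\ge1$ such that
$$|x|\le\rho|x-x'|\quad\text{whenever $x$ and $x'$ lie in different positive sectors.}\tag{7}$$
Put $L=(J_0+1)\rho^2$, and suppose that $y_t$ is farther than $L$ from each of $y_0,\dots,y_s$. The list $y_s,\dots,y_t$ is a chain. Let $C_i$ contain $y_t-y_s$.

Set $t_0=t$. Suppose we have found $t_0>\dots>t_j>s$, with $j\le J_0$ and $|y_{t_j}-y_t|\le j\rho$. By (7), $y_{t_j}-y_s\in C_i$. Also, $y_{t_j}$ is farther than $\rho$ from each of $y_0,\dots,y_s$, and steps are shorter than 1. Applying (7) to consecutive indices gives $y_{t_j}-y_n\in C_i$ for all $a(t_j-1)\le n\le s$.

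If $t_j$ is free, we are done. Otherwise let $t_{j+1}$ be the least $n\in(s,t_j)$ with $y_{t_j}-y_n\notin C_i$. Comparing the indices $t_{j+1}$ and $t_{j+1}-1$ in (7) gives $|y_{t_j}-y_{t_{j+1}}|\le\rho$. Because each index was chosen least, $y_{t_{j+1}},\dots,y_{t_0}$ is a zigzag. Hence $j+1\le J_0$ and the construction continues. It must therefore stop at a free time. ∎

### 4.3 Proof of Theorem 6

Let $Z_l$ count the free times in $(s_l,s_{l+1}]$. Start a *trial* at the first such time $u$, and call it successful if the next $m$ points form a trap. Start the next trial at the first free time after $u+m$, and so on.

Each trial accounts for at most $m+1$ free times. By (4), a successful trial is the last one in the interval. Lemma 7 thus gives
$$P\bigl(Z_l>(m+1)j\mid\mathcal F_{s_l}\bigr)\le(1-p)^j,\tag{8}$$
also when $s_{l+1}=\infty$.

Put $D_t=\sup_{n\le t}|y_n|$ and apply lemma 9 with $s=s_l$. Before the first free time of the interval, $|y_n|\le D_{s_l}+L$. Each free time raises this bound by at most $L+1$. Hence
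$$D_{s_{l+1}}\le D_{s_l}+(L+1)(Z_l+1).$$

If $a$ is bounded there are finitely many intervals, which proves part 1. Otherwise (8) and the strong law for martingales give $\limsup\frac1l\sum_{j<l}Z_j\le(m+1)/p$, which proves part 2. The last sentence of the theorem follows because $s_{l+1}-s_l$ is at least the archive size at time $s_{l+1}$. For fixed size $N$ it equals $N$.

For part 3, use the coordinates (1). A vector of $C^+$ with $h_i<0$ lies in $C_i$. Consequently,
$$\text{every time at which some }h_i(y_n)\text{ reaches a new minimum is free.}\tag{9}$$
The coordinates sum to zero, so $|y_n|$ is at most a constant times the number of free times up to $n$. Now run the trials along the whole run. Then $|y_n|$ is at most a constant times the number of trials started.

We may assume $N>m$, since $|y_n|\le M_n$. After a successful trial at $u$, (4) holds for $u+m\le n\le u+N$. By lemma 3, each step in this range halves the conditional mean of $r_n$. Given the trap, we thus have $Er_{u+N}\le2^{m-N}$. By the union bound, generation $u+N+1$ needs more than $2^{N-m-1}$ mutants with probability at least $\frac12$.

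So each trial has conditional probability at least $p/2$ of costing $2^{N-m-1}$ mutants before the next trial starts. If there are infinitely many trials, the strong law for martingales gives part 3. If there are finitely many, the run is bounded. ∎

## 5. DYNAMICS OF THE BALANCED GAME

Theorem 6 leaves room for slow progress. In the balanced game, a fixed archive gives RQ and a strict hall of fame gives a bounded run. No schedule in between avoids both outcomes.

THEOREM 10. *In the balanced game, for every schedule, the run is almost surely either bounded or RQ.*

Normalize (1) so that $|x|^2=\frac12(h_1^2+h_2^2+h_3^2)$. In this section, *rotations* are by multiples of $120^\circ$. About the origin they permute the coordinates cyclically.

We use one observation twice. Let $q$ have coordinates $\lambda\ge\mu\ge\nu$, in some order, and suppose that no rotation of $q$ about the origin beats $x$. Then
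$$\text{all coordinates of $x$ are}\ge\nu,\quad\text{or two are}\ge\lambda\text{ and the third is}\le-2\lambda.\tag{10}$$
Indeed, each coordinate of $x$ is compared once with each of $\lambda,\mu,\nu$, and $x$ loses at most three of these nine comparisons. A coordinate below $\nu$ already accounts for three.

Let $u_i$ be the vector with $h_i=2$ and the other coordinates equal to $-1$.

LEMMA 11. *There is $p>0$ such that, at every free time $n$ with sector $C_i$, the conditional law of $(y_t)_{t>n}$ is at least $pQ$. Here $Q$ is a probability law invariant under rotations about $z=y_n-0.33u_i$.*

*Proof.* Put the origin at $z$. Consider the nine points $cu_1,cu_2,cu_3$, for $c=0.32$, $0.32/3$ and $0.32/9$ in that order. Let $|x|\le1.1$, and suppose that none of them beats $x$.

Apply (10) with $\lambda=2c$ and $\nu=-c$, for each $c$ in turn. For $c=0.32$ the second alternative would give $|x|\ge\sqrt{12}\,c>1.1$. For each later $c$ it would give a coordinate at most $-4c$, whereas the previous round shows that all coordinates are at least $-3c$. So all coordinates of $x$ are at least $-0.32/9$, and $|x|<0.1$.

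Thus every point of the annulus $0.1\le|x|\le1.1$ is beaten by one of the nine points. By compactness, this remains true when they are moved slightly.

Move them radially so that their norms strictly decrease. They now form a chain, since $c'u_l$ beats $cu_j$ whenever $0<c'<c$, for any $j$ and $l$. They lie in the open triangle $\{h_1,h_2,h_3>-0.33\}$, as does $K=0.1B$. This triangle has diameter $0.99$, has $y_n$ as a vertex, and lies in $y_n+C_i$. Hence the list, its rotations, and all sufficiently close lists are admissible continuations.

Define $Q$ as follows. Draw the nine points uniformly from a small fixed neighborhood of the list, and apply a uniformly random rotation. Then continue the algorithm with $y_0,\dots,y_n$ deleted from the archive. This law is invariant under rotations.

The deletion has no effect on the continuation. While any deleted point would still be in the archive, all nine new points are there too. They confine the run to $K$, and every point of $K$ beats the deleted members of the archive. Remark 1 now gives the lemma. ∎

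*Proof of theorem 10.* Let $E_i$ be the event that $h_i(y_t)$ is unbounded below while the other two coordinates are bounded below. These three events are disjoint, and rotations permute them. So $Q(E_i)\le\frac13$, and at every free time
$$P(E_i\mid\mathcal F_n)\le1-\tfrac23p.$$
By (9), there are infinitely many free times on $E_i$. Lévy's zero–one law says that $P(E_i\mid\mathcal F_n)\to1$ almost surely on $E_i$. Hence $P(E_i)=0$. It follows that $Q(E_i)=0$ almost surely at every free time.

Fix $j$, and let $H$ be the event that the run is unbounded and $y_j$ beats only finitely many generations. It suffices to show that $P(H)=0$.

Consider a free time $n>j$ at which $y_j$ does not beat $y_n$. Put the origin at $z$, and let $\lambda\ge\mu\ge\nu$ be the coordinates of $y_j$. Two coordinates of $y_j-y_n$ are nonpositive, so $\mu<1$ and $\nu>-\lambda-1$. Suppose also that $|y_n-y_j|$ is large enough to force $\lambda>3$.

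The alternatives in (10) describe a triangle and three cones. Points in different ones among these four regions differ by more than 2 in some coordinate, so no step passes from one region to another. A path belonging to $H$ and to both of its rotated images eventually satisfies (10). Being unbounded, it ends in a single cone, and so belongs to some $E_i$.

The three images of $H$ therefore have equal $Q$-probability and a $Q$-null intersection. This gives $Q(H)\le\frac23$, and so
$$P(H\mid\mathcal F_n)\le1-\tfrac13p.$$
By (9), on $H$ there are infinitely many times $n$ of the kind considered. Lévy's law gives $P(H)=0$. ∎

## 6. CONCLUSIONS

The classification of Funes and Pujals holds for every archive size and dimension, once the center of mass is replaced by $v_N$. The replacement is necessary, since an archive of two can turn a random walk into steady progress.

In intransitive planar games with wide gaps, a large archive obstructs the search. A bounded number of generations can enclose the hill-climber, and it stays enclosed until the archive starts to forget them. On ING the hill-climber without memory makes progress at constant speed [8]. With an archive of size $N$ its speed per mutant is $O(2^{-N})$, and with a strict hall of fame it stays in a bounded region forever.

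Three questions remain open here. First, traps exist in every intransitive planar pie game, but we do not know whether theorem 6 holds without condition (3). Second, theorem 10 does not say which alternative occurs when both $a(n)$ and the archive size tend to infinity. Third, our traps depend on bounded mutations and on the demand that a mutant beat the whole archive. Gaussian mutations and softer acceptance rules need a separate analysis.
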